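# One Estimate for Newton's Method on Two Equivalent Systems from Nondegenerate Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two nonlinear systems with the same solutions need not be equally easy for Newton's method. Villalobos, Tapia, and Zhang measured this effect on the central path of a primal and dual nondegenerate linear program with fewer equality constraints than variables. As the barrier parameter $\mu$ tends to zero, the radius of the sphere of convergence has exact order $\mu$ for the log-barrier optimality conditions, and it remains above a positive constant for the perturbed optimality conditions. We give a short, self-contained proof of both results. The two lower bounds come from a single estimate: the error after a primal-dual Newton step is at most a constant times the product of the primal and dual errors before it.

**Key words.** Newton's method; logarithmic barrier; primal-dual methods; sphere of convergence; linear programming

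## 1 Introduction

The local theory of Newton's method guarantees convergence from some ball around a nonsingular solution of a smooth system [2]. The size of that ball depends on how the equations are written. Linear programming offers a standard example. Its central path solves both the optimality conditions of the log-barrier problem and the perturbed optimality conditions of the linear program, yet the two systems produce different Newton sequences, as El-Bakry, Tapia, Tsuchiya, and Zhang [3] show.

Villalobos, Tapia, and Zhang [8] compare the largest balls of convergence for nondegenerate problems with fewer equality constraints than variables. They find that, as $\mu\to0$, the radius has exact order $\mu$ for the first system and is bounded away from zero for the second (their Theorems 3.1 and 3.3.1). Earlier, for the barrier formulation of a nonlinear program, S. Wright [11] had improved the naive lower bound of order $\mu^2$ to order $\mu^\alpha$ for every $\alpha>1$. The work in [8] was followed by a journal article [9] and an extension to nonlinear programs [10]. We have not consulted the proofs in those two articles, and our comparisons refer to [8].

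The difficult part is the lower bound for the barrier system, whose Jacobian blows up as $\mu\to0$. Wright handles this by separating the span of the active constraint gradients from its complement. The proof in [8] inverts the Jacobian explicitly, estimates four blocks of a scaled projection by a Neumann series, and bounds the basic, nonbasic, and dual errors in turn. It then makes a parallel calculation for the second system. Another route is the scaled analysis of Roos and Vial [7], or self-concordance [6], which needs no nondegeneracy. To reach the results of [8] that way, one must still treat infeasible starting points, convert a proximity measure into Euclidean distance, and analyze the second system separately.

In this paper, we prove both results without estimating the barrier Jacobian or its inverse. We use two familiar facts. First, a barrier step is a primal-dual step taken after resetting the dual slacks to $z_i=\mu/x_i$; see [3, 4, 5] for the relations among these steps. Second, the primal-dual Jacobian is nonsingular at a nondegenerate solution, which underlies the usual local theory of primal-dual methods [1, 3]. Our contribution is to observe that, if the primal-dual error bound is kept in product form, these facts also give the sharp order for the barrier system.

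Section 2 sets up the two systems. Section 3 proves the common estimate and derives the two theorems from it. Section 4 contains closing remarks.

## 2 Two Equivalent Formulations

Let $A\in R^{m\times n}$ have rank $m\le n$, and let $b\in R^m$ and $c\in R^n$. The linear program is

$$\text{minimize } c^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge0. \tag{1}$$

Write $v=(x,y,z)$, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and $e=(1,\dots,1)^T$. A primal-dual solution of (1) is a point with $x,z\ge0$ and

$$F(v)\equiv\begin{bmatrix}A^Ty+z-c\\ Ax-b\\ XZe\end{bmatrix}=0. \tag{2}$$

For $\mu>0$, minimizing the barrier function $c^Tx-\mu\sum_i\log x_i$ subject to $Ax=b$ leads to the system

$$F_B(x,y;\mu)\equiv\begin{bmatrix}A^Ty+\mu X^{-1}e-c\\ Ax-b\end{bmatrix}=0. \tag{3}$$

Treating $z=\mu X^{-1}e$ as a separate unknown gives the perturbed optimality conditions

$$F_P(v;\mu)\equiv F(v)-(0,0,\mu e)=0. \tag{4}$$

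The two Jacobians are

$$F_B'(x,y;\mu)=\begin{bmatrix}-\mu X^{-2}&A^T\\ A&0\end{bmatrix},\qquad F_P'(v;\mu)=F'(v)=\begin{bmatrix}0&A^T&I\\ A&0&0\\ Z&0&X\end{bmatrix}.$$

The second involves neither $\mu$ nor $y$.

### Central Path

System (4) has at most one solution with $x,z>0$. Indeed, such an $x$ minimizes the strictly convex barrier function subject to $Ax=b$, and it determines $z$ and then $y$. We denote this solution by $v_\mu=(x_\mu,y_\mu,z_\mu)$. The corresponding solution of (3) is $(x_\mu,y_\mu)$.

### Preliminaries

All norms are Euclidean. The following hypothesis, which is that of [8], is in force from now on.

**Nondegeneracy Assumption.** Problem (1) has a primal and dual nondegenerate solution $v^*=(x^*,y^*,z^*)$. That is, after reordering the variables and setting $\mathcal B=\{1,\dots,m\}$ and $\mathcal N=\{m+1,\dots,n\}$, the matrix $A_{\mathcal B}$ of the first $m$ columns of $A$ is nonsingular, and

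$$x^*_{\mathcal B}>0,\qquad x^*_{\mathcal N}=0,\qquad z^*_{\mathcal B}=0,\qquad z^*_{\mathcal N}>0.$$

## 3 Sphere of Convergence: Analysis

We first estimate one Newton step for system (4). We then apply this estimate to each system.

### 3.1 Preliminaries

**Definition** ([8]). The *sphere of convergence* at a solution is the largest closed ball centered there with the following property: from every other interior point, all Newton iterates are defined and converge to that solution. Its radius is denoted by $r_B(\mu)$ for system (3) at $(x_\mu,y_\mu)$, and by $r_P(\mu)$ for system (4) at $v_\mu$.

As in [8], the method takes full steps with $\mu$ fixed, starting points need not be feasible, and the iterates for (4) may have either sign. For (3), our proof is valid whether or not negative components of $x$ are admitted.

The first lemma is standard, and we include its proof for completeness.

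**Lemma 3.1** *Under the nondegeneracy assumption, $F'(v^*)$ is nonsingular, $v_\mu$ exists for all small $\mu>0$, and $v_\mu\to v^*$ as $\mu\to0$.*

**Proof.** Suppose that $F'(v^*)(p,q,w)=0$. The third block, $Z^*p+X^*w=0$, gives $p_{\mathcal N}=0$ and $w_{\mathcal B}=0$. The other blocks then give $A_{\mathcal B}p_{\mathcal B}=0$ and $A_{\mathcal B}^Tq=0$. Hence $p=0$, $q=0$, and $w=-A^Tq=0$.

By the inverse function theorem, $F(v)=(0,0,\mu e)$ has, for small $\mu>0$, a solution that tends to $v^*$ as $\mu\to0$. In each pair $x_i,z_i$ of this solution, one member is positive by continuity. The other is positive because $x_iz_i=\mu$. The solution is therefore $v_\mu$. □

**Lemma 3.2** *Under the nondegeneracy assumption, there are $\delta,\hat\mu>0$ with the following property. If $0<\mu\le\hat\mu$ and $v=(x,y,z)$ satisfies*

$$\|x-x_\mu\|\le\delta,\qquad \|z-z_\mu\|\le\delta, \tag{5}$$

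*then the Newton iterate $v^+$ for system (4) is defined, and*

$$\|v^+-v_\mu\|\le\tfrac12\|x-x_\mu\|. \tag{6}$$

**Proof.** Let $M=2\|F'(v^*)^{-1}\|$. By continuity, there is a positive $\delta\le1/(2M)$ such that $F'(v)$ is nonsingular and $\|F'(v)^{-1}\|\le M$ whenever $\|x-x^*\|\le2\delta$ and $\|z-z^*\|\le2\delta$. Choose $\hat\mu$ so that $v_\mu$ exists and $\|v_\mu-v^*\|\le\delta$ for $0<\mu\le\hat\mu$. The bound on the inverse then holds under (5).

The only nonlinear terms of $F_P$ are the products $x_iz_i$. Expanding $F_P(v_\mu;\mu)=0$ about $v$ therefore gives the exact identity

$$F_P(v;\mu)+F'(v)(v_\mu-v)+\bigl(0,\,0,\,(X-X_\mu)(z-z_\mu)\bigr)=0,$$

where $X_\mu=\operatorname{diag}(x_\mu)$. Subtracting this from the Newton equation $F_P(v;\mu)+F'(v)(v^+-v)=0$ yields

$$F'(v)(v^+-v_\mu)=\bigl(0,\,0,\,(X-X_\mu)(z-z_\mu)\bigr).$$

Consequently,

$$\|v^+-v_\mu\|\le M\,\|x-x_\mu\|\,\|z-z_\mu\|, \tag{7}$$

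and (6) follows because $M\delta\le\frac12$. □

### 3.2 Sphere of Convergence for System (3)

Lemma 3.2 halves the primal error as long as $x$ and $z$ are within a *fixed* distance of their targets. A primal error of at most a small multiple of $\mu$ is enough to place $z=\mu X^{-1}e$ within that distance.

**Theorem 3.1** *Under the nondegeneracy assumption, and with $m<n$, there are $\tilde\mu,K_1,K_2>0$ such that*

$$K_1\mu\le r_B(\mu)\le K_2\mu\qquad\text{for }0<\mu\le\tilde\mu.$$

*The lower bound also holds when $m=n$.*

**Proof.** Take $\delta$ and $\hat\mu$ from Lemma 3.2, and set

$$L=\|z^*\|+\delta,\qquad K_1=\frac{\delta}{2L^2}\le\frac1{2L}.$$

Choose $\tilde\mu\in(0,\hat\mu]$ so that $K_1\tilde\mu\le\delta$ and $\|z_\mu\|\le L$ for $0<\mu\le\tilde\mu$. Fix such a $\mu$, and let $(x,y)$ be any point with $\|x-x_\mu\|\le K_1\mu$.

Since $(x_\mu)_i=\mu/(z_\mu)_i\ge\mu/L$, we have $x_i\ge\mu/(2L)>0$ for all $i$. Put $z=\mu X^{-1}e$. Then

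$$|z_i-(z_\mu)_i|=\frac{\mu\,|x_i-(x_\mu)_i|}{x_i\,(x_\mu)_i}\le\frac{2L^2}{\mu}\,|x_i-(x_\mu)_i|. \tag{8}$$

Thus $\|z-z_\mu\|\le2L^2K_1=\delta$, and Lemma 3.2 applies at $v=(x,y,z)$.

At this point $XZe=\mu e$, so the third Newton equation for (4) reads $Z\Delta x+X\Delta z=0$, that is, $\Delta z=-\mu X^{-2}\Delta x$. Eliminating $\Delta z$ from the other two leaves

$$-\mu X^{-2}\Delta x+A^T\Delta y=-(A^Ty+\mu X^{-1}e-c),\qquad A\Delta x=-(Ax-b).$$

These are exactly the Newton equations for (3) at $(x,y)$. Hence they too have a unique solution, and the Newton iterate for (3) is the part $(x^+,y^+)$ of $v^+$. By (6),

$$\|(x^+,y^+)-(x_\mu,y_\mu)\|\le\tfrac12\|x-x_\mu\|.$$

In particular $\|x^+-x_\mu\|\le K_1\mu$, so the argument applies again at $(x^+,y^+)$, with $z$ recomputed from $x^+$. By induction, all the iterates are defined, have positive $x$, and converge to $(x_\mu,y_\mu)$. This proves $r_B(\mu)\ge K_1\mu$.

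Now suppose $m<n$, so that $z_n^*>0$. Decrease $\tilde\mu$ so that $(z_\mu)_n\ge z_n^*/2$ for $0<\mu\le\tilde\mu$. Replacing the component $(x_\mu)_n$ of $(x_\mu,y_\mu)$ by zero gives a point at which $F_B$ is undefined. Therefore

$$r_B(\mu)\le(x_\mu)_n=\frac{\mu}{(z_\mu)_n}\le K_2\mu,\qquad K_2=\frac{2}{z_n^*}. \qquad\square$$

The condition $m<n$ is implicit in [8], where the upper bound is proved in the same way, by choosing an index in $\mathcal N$. It cannot be dropped. If $m=n$, then $x_\mu=x^*>0$, and two Newton steps reach $(x_\mu,y_\mu)$ from any point with $x>0$. In that case $r_B(\mu)\ge\min_i x_i^*$.

The product form of (7) is what gives the right order. Together with (8), it bounds the new error by $(2ML^2/\mu)\|x-x_\mu\|^2$. The usual Newton estimate, a constant times $\|v-v_\mu\|^2$, would square the factor $1/\mu$ in (8). It would yield only the naive radius of order $\mu^2$ discussed by Wright [11].

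### 3.3 Sphere of Convergence for System (4)

For system (4), the variable $z$ is carried from one step to the next, and the classical local argument applies directly.

**Theorem 3.2** *Under the nondegeneracy assumption, there are $\delta,\hat\mu>0$ such that*

$$r_P(\mu)\ge\delta\qquad\text{for }0<\mu\le\hat\mu.$$

**Proof.** Take $\delta$ and $\hat\mu$ from Lemma 3.2. If $\|v-v_\mu\|\le\delta$, then (5) holds. Hence $v^+$ is defined and $\|v^+-v_\mu\|\le\frac12\|v-v_\mu\|$. By induction, all the iterates are defined and converge to $v_\mu$. □

## 4 Conclusion

Theorems 3.1 and 3.2 recover Theorems 3.1 and 3.3.1 of [8] under the same nondegeneracy assumption. The proof uses only elementary facts and the inverse function theorem. It needs no projections, explicit inverses, or scaled norms. In the lower bounds, the partition into basic and nonbasic variables serves only to show that one fixed matrix is nonsingular.

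The proof also shows why the two radii differ. Both methods apply the same primal-dual step, which halves the error in a neighborhood whose size does not depend on $\mu$. The barrier method first replaces $z$ by $\mu X^{-1}e$. This can magnify an error in $x$ by a factor of order $1/\mu$, and the radius shrinks by the same factor.
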